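\documentclass[a4paper,leqno,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\xb}{\bar x}
\newcommand{\yb}{\bar y}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ph}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\Aut}{Aut}
\def\h{\hfill$\Box$\medskip}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{corollary}[Theorem]{Corollary}
\newtheorem{example}[Theorem]{Example}

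\title{Intrinsic Criteria for Cone Reducibility\\and a Characterization of Symmetric Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle{\small
\noindent{\bf Abstract.} Much of the second-order theory of nonpolyhedral constraint systems assumes that the constraint set is {\em $C^2$-cone reducible}. We characterize this property intrinsically. For $2\le k\le\infty$, a closed set that is normally regular at a point is $C^k$-cone reducible there if and only if the set and its complement are locally invariant under one $C^k$ mapping that fixes the point and has derivative $\frac12I$ at it. For $k=\infty$ this amounts to a {\em linear} condition, the existence of an {\em Euler field} orthogonal to all nearby normals. For finite $k$ the linear condition is sufficient, and it is necessary up to one derivative. For convex semialgebraic sets with interior, $C^\infty$-cone reducibility becomes a single ideal membership. We deduce that $C^\infty$-cone reducibility passes in both directions between a convex spectral set and its diagonal slice, and that all {\em derivative relaxations} of symmetric cones have it. We also prove a rigidity theorem: a proper cone whose automorphism group acts cocompactly on its interior, in particular a homogeneous cone, is $C^2$-cone reducible at every point {\em if and only if it is symmetric}.}

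\section{Introduction and Initial Discussions}

We consider {\em constraint systems} of the form
\begin{equation}\label{cs}
\Gamma:=\big\{x\in X\;\big|\;g(x)\in C\big\},
\end{equation}
where $g\colon X\to Y$ is a smooth mapping between Euclidean spaces and $C\subset Y$ is closed. Gfrerer and Mordukhovich \cite{GM} computed the graphical derivative of the normal cone mapping $N_\Gamma$ under the metric subregularity constraint qualification (MSCQ), and they treated parametric versions of \eqref{cs} under Robinson stability. This left one structural hypothesis on $C$, namely {\em $C^2$-cone reducibility} in the sense of Bonnans and Shapiro \cite{BS}. It requires a smooth local change of variables $h$ that turns $C$ into a convex cone with its vertex at the reference point. As observed in \cite[Section~5]{GM}, the resulting formulas still contain $h$, which is not among the problem data.

The same hypothesis underlies the characterization of robust isolated calmness by Ding, Sun and Zhang \cite{DSZ} and the nonpolyhedral theory of critical multipliers \cite{LP,MS}. It is usually verified by writing down $h$. This has been done for polyhedra, the semidefinite cone \cite{BS}, the Lorentz cone \cite{BR}, and Ky Fan norm cones (see \cite{DSZ}). The property passes to products and to nondegenerate preimages. Its passage from symmetric functions to functions of eigenvalues and singular values was studied by Cui, Ding and Zhao \cite{CDZ}. Weaker substitutes have also been developed, notably parabolic regularity \cite{MMS} and decomposability \cite{OM}. We know of no general test for reducibility itself, and of no description of its extent within a large class of cones.

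The goal of this paper is to supply both. The main results are as follows.

{\bf(A)} For a closed set normally regular at $\yb$ and $2\le k\le\infty$, $C^k$-cone reducibility at $\yb$ is equivalent to the existence of a $C^k$ self-similarity with ratio $\frac12$. It follows from the existence of a $C^k$ vector field $\xi$ with
\begin{equation}\label{euler}
\xi(\yb)=0,\quad\nabla\xi(\yb)=I,\quad\la\xi(y),\lambda\ra=0\;\mbox{ for all }\;y\in C\;\mbox{ near }\;\yb\;\mbox{ and }\;\lambda\in N_C(y).
\end{equation}
Conversely, $C^{k+1}$-cone reducibility produces such a field (Theorem~\ref{crit}). Unlike the search for $h$, system \eqref{euler} is {\em linear}. For convex semialgebraic sets with interior and $k=\infty$, it is an ideal membership (Theorem~\ref{alg}).

{\bf(B)} Solvability of \eqref{euler} passes in both directions between a convex spectral set and its diagonal slice (Theorem~\ref{transfer}). All of Renegar's derivative relaxations \cite{Re} of symmetric cones are $C^\infty$-cone reducible at every point (Theorem~\ref{deriv}). Hence the theory of \cite{DSZ,GM,LP,MS} applies to them directly.

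{\bf(C)} Suppose that every interior point of a proper cone can be moved into a fixed compact subset of the interior by a linear automorphism. Then the cone is $C^2$-cone reducible at every point if and only if it is symmetric (Theorem~\ref{rigid}). This covers all homogeneous cones, which are a natural next class for interior-point methods \cite{TV}. Thus the symmetric cones are the only ones that admit both the rescaling used in algorithms and the reduction used in sensitivity analysis.

Several ideas come from elsewhere. The linearization behind (A) is that of Koenigs, Poincar\'e and Sternberg \cite{St}. Euler-like fields are a standard tool for normal forms in differential geometry \cite{BLM}, and Theorem~\ref{alg} is an analogue of Saito's criterion \cite{Sa} for quasihomogeneous singularities. In (B) we claim no priority for the passage from vectors to matrices, which is the subject of \cite{CDZ}. Our proof is independent, and it also gives the converse and covers all Cartan decompositions. Result (C) extends Benz\'ecri's theorem \cite{Bz}, by which such a cone is a Lorentz cone if its base has a $C^2$ boundary. We use his rescaling method together with Vinberg's structure theory.

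Section~2 fixes the assumptions. Sections~3, 4 and~5 prove (A), (B) and (C), respectively. Section~6 returns to \eqref{cs}, removes $h$ from the formula of \cite{GM}, and gives an example. Section~7 records what is left open.

Our notation follows \cite{RW}. Thus $T_C$ and $N_C$ are the tangent and limiting normal cones, $\B$ is the closed unit ball, and sets converge in the Painlev\'e--Kuratowski sense. We write $\lin K:=K\cap(-K)$. A cone is {\em proper} if it is closed, convex, pointed, and has interior points.

\section{Standing Assumptions and Preliminaries}

Let $k\in\{2,3,\ldots,\infty\}$. A set $C\subset Y$ is {\em $C^k$-cone reducible} at $\yb\in C$ if there are a neighborhood $V$ of $\yb$, a closed convex cone $K$ in a Euclidean space $E$, and a $C^k$ mapping $h\colon V\to E$ with
\[
h(\yb)=0,\quad\rge\nabla h(\yb)=E,\quad C\cap V=h^{-1}(K).
\]
Requiring $K$ to be pointed changes nothing, since $\lin K$ can be factored out.\medskip

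\noindent{\bf Standing Assumption:} The set $C$ is closed and normally (Clarke) regular at $\yb$.\medskip

This holds for closed convex sets, and normal regularity is necessary for reducibility. By \cite[Corollaries~6.29 and~6.30]{RW}, it implies that $T:=T_C(\yb)$ is convex and that $(C-\yb)/t\to T$ as $t\downarrow0$.

A locally Lipschitzian vector field $\xi$ on an open set $V$ is {\em tangent to $C$} if $\la\xi(y),\lambda\ra=0$ for all $y\in C\cap V$ and $\lambda\in N_C(y)$. By Bony's invariance theorem \cite{Bo} and its obvious converse, this holds exactly when every trajectory of $\xi$ in $V$ that meets $C$ lies in $C$. Tangency is preserved by sums and by multiplication by smooth functions. A solution of \eqref{euler} is called an {\em Euler field} of $C$ at $\yb$.

We record two elementary facts.

\begin{proposition}[\bf normalized reductions and preimages]\label{norm}
The set $C$ is $C^k$-cone reducible at $\yb$ if and only if there is a $C^k$ mapping $\Phi$ from a neighborhood of $\yb$ into $Y$ such that
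\begin{equation}\label{Phi}
\Phi(\yb)=0,\quad\nabla\Phi(\yb)=I,\quad y\in C\Longleftrightarrow\Phi(y)\in T.
\end{equation}
In this case $g^{-1}(C)$ is $C^k$-cone reducible at $\xb$ for every $C^k$ mapping $g$ with $g(\xb)=\yb$ and $\rge\nabla g(\xb)+\lin T=Y$.
\end{proposition}
\noindent{\bf Proof.} A mapping as in \eqref{Phi} is a reduction. Conversely, given $h$ and $K$, let $R$ be a right inverse of $A:=\nabla h(\yb)$ and put $\Phi(y):=y-\yb+R\big(h(y)-A(y-\yb)\big)$. Then $A\Phi=h$ and $T=A^{-1}(K)$, which gives \eqref{Phi}. For the last assertion, compose $\Phi\circ g$ with the orthogonal projection onto $(\lin T)^\perp$.\h

\section{Intrinsic Criteria for Cone Reducibility}

The first theorem describes reducibility without reference to a target cone.

\begin{Theorem}[\bf reducibility via self-similarity and Euler fields]\label{crit}
Under the standing assumption, let $2\le k\le\infty$ and consider the following statements:

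{\bf(i)} $C$ is $C^k$-cone reducible at $\yb$.

{\bf(ii)} There is a $C^k$ mapping $\ph$ with $\ph(\yb)=\yb$ and $\nabla\ph(\yb)=\frac12I$ such that $y\in C\Leftrightarrow\ph(y)\in C$ for all $y$ near $\yb$.

{\bf(iii)} $C$ has an Euler field $\xi$ of class $C^k$ at $\yb$.

\noindent Then {\rm(i)} and {\rm(ii)} are equivalent. They follow from {\rm(iii)}, and in that case \eqref{Phi} holds with
\begin{equation}\label{hess}
\nabla^2\Phi(\yb)=-\nabla^2\xi(\yb).
\end{equation}
Conversely, $C^{k+1}$-cone reducibility at $\yb$ implies {\rm(iii)}. For $k=\infty$ the three statements are equivalent.
\end{Theorem}
\noindent{\bf Proof.} Let $\yb=0$. If $\Phi$ satisfies \eqref{Phi}, then $\ph:=\Phi^{-1}(\frac12\Phi(\cdot))$ satisfies (ii). If $\Phi$ is of class $C^{k+1}$, then $\xi(y):=\nabla\Phi(y)^{-1}\Phi(y)$ is of class $C^k$ with $\xi(0)=0$ and $\nabla\xi(0)=I$. Its trajectories are $t\mapsto\Phi^{-1}(e^t\Phi(y))$, so it is an Euler field.

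Assume now (ii), first with $k$ finite. Replacing $C$ by $C/r$ and $\ph$ by $\ph(r\,\cdot)/r$ with $r$ small, we can make $\ph$ as close to $\frac12I$ in $C^k(\B)$ as we wish. In particular, $\|\ph(y)\|\le\frac34\|y\|$ on $\B$. Consider the Banach space of $C^k$ mappings $u\colon\B\to Y$ with $u(0)=0$ and $\nabla u(0)=0$, normed by $\max_{2\le j\le k}\sup_\B\|\nabla^ju\|$. This norm also bounds $\sup_\B\|\nabla u\|$.

Define the linear operator ${\cal L}u:=2u\circ\ph$. By the chain rule, $\nabla^j({\cal L}u)$ equals $2\nabla^ju(\ph)(\nabla\ph,\ldots,\nabla\ph)$ plus terms that contain a derivative of $\ph$ of order at least two. Since $2\cdot2^{-j}\le\frac12$ for $j\ge2$, we get $\|{\cal L}\|\le\frac34$ for small $r$. The mapping $2\ph-I$ belongs to the space. Hence, with $\ph^j$ denoting iterates,
\begin{equation}\label{koenigs}
\Phi:=I+\sum_{j=0}^\infty{\cal L}^j(2\ph-I)=\lim_{j\to\infty}2^j\ph^j
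\end{equation}
is of class $C^k$ and satisfies $\Phi(0)=0$, $\nabla\Phi(0)=I$, and $\Phi\circ\ph=\frac12\Phi$. If $k=\infty$, the limit \eqref{koenigs} has each finite order of smoothness on some neighborhood of the origin. The identity $\Phi=2^j\Phi\circ\ph^j$ then makes it $C^\infty$ on a fixed neighborhood.

Choose a small open ball $O$ centered at $0$ and a neighborhood $V$ of $0$ that $\Phi$ maps diffeomorphically onto $O$. The set $C':=\Phi(C\cap V)$ is closed in $O$, and (ii) gives
\begin{equation}\label{dyadic}
z\in C'\Longleftrightarrow\tfrac12z\in C'\quad\mbox{for all }\;z\in O.
\end{equation}
Formula \eqref{koenigs} shows that $C'\subset T$. Conversely, let $z\in T\cap O$. The standing assumption provides $y_j\in C$ with $2^jy_j\to z$. Then $2^j\Phi(y_j)\to z$, and these points lie in $C'$ for large $j$ by \eqref{dyadic}. Thus $z\in C'$, which proves \eqref{Phi} and hence (i).

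Finally, assume (iii). The flow $\ph_t$ of $\xi$ is of class $C^k$ and preserves both $C$ and its complement near $0$. The variational equations give
\[
\ph_t(y)=e^ty+\tfrac12(e^{2t}-e^t)\nabla^2\xi(0)(y,y)+o(\|y\|^2).
\]
Hence $\ph:=\ph_{-\log2}$ satisfies (ii). Comparing quadratic terms in $2\Phi\circ\ph=\Phi$ yields \eqref{hess}.\h

The loss of a derivative in the converse is real. Let $C$ be the epigraph of a convex $C^2$ function $\psi$ on $\R$ with $\psi''$ nowhere differentiable. This set is $C^2$-cone reducible. A $C^2$ Euler field $(\xi_1,\xi_2)$ at $(0,\psi(0))$ would give $\psi'(x)=(\xi_2/\xi_1)(x,\psi(x))$ for small $x\ne0$, so $\psi'$ would be of class $C^2$ there.

We next turn \eqref{euler} into commutative algebra. Let ${\cal O}$ be the local ring of real analytic germs at $\yb$, with maximal ideal $\fm$. For $f\in{\cal O}$, let $J_f$ be the ideal generated by the partial derivatives of $f$, and put $({\cal E}f)(y):=\la\nabla f(y),y-\yb\ra$. If $C$ is convex and semialgebraic with interior points, then $\bd C$ has pure codimension one. Since ${\cal O}$ is factorial, the germs vanishing on $\bd C$ then form a principal ideal. We call a generator a {\em minimal equation} of $\bd C$ at $\yb$.

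\begin{Theorem}[\bf algebraic test for reducibility]\label{alg}
Let $C$ be closed and convex with $\inte C\ne\emptyset$, let $\yb\in\bd C$, and let $0\ne f\in{\cal O}$ vanish on $\bd C$. If
\begin{equation}\label{ideal}
{\cal E}f\in(f)+\fm^2J_f,
\end{equation}
then $C$ has an analytic Euler field at $\yb$, and so it is $C^\infty$-cone reducible there. If $C$ is semialgebraic and $f$ is a minimal equation, then \eqref{ideal} is also necessary for $C^\infty$-cone reducibility at $\yb$.
\end{Theorem}
\noindent{\bf Proof.} Write ${\cal E}f=\beta f+\la\rho,\nabla f\ra$, where the components of $\rho$ lie in $\fm^2$, and put $\xi(y):=y-\yb-\rho(y)$. Along trajectories of $\xi$ we have $\frac d{dt}f=\beta f$. A trajectory through a point of $C$ with $f\ne0$ therefore avoids $\bd C$ and stays in $C$. Such points are dense in $C$ near $\yb$. By continuous dependence on initial data, $\xi$ is tangent to $C$, and so it is an Euler field.

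For necessity, take a $C^\infty$ Euler field $\xi$ from Theorem~\ref{crit}. Its flow preserves $\bd C$, so $\la\xi,\nabla f\ra$ vanishes there. We use the following known fact \cite{BM}: if a $C^\infty$ function vanishes on a closed semianalytic set, then its Taylor series lies in the ideal of formal series generated by the analytic germs vanishing on that set. Thus the Taylor series of $\la\xi,\nabla f\ra$ is divisible by $f$. Since $\xi(y)-(y-\yb)$ vanishes to second order, \eqref{ideal} holds in the ring of formal power series. That ring is faithfully flat over ${\cal O}$, so \eqref{ideal} holds in ${\cal O}$.\h

\section{Spectral Sets and Derivative Relaxations}

Since \eqref{euler} is linear, Euler fields can be averaged, projected, and added. We exploit this in the setting of Lewis \cite{Le}. Let $\mathfrak k\oplus Y$ be a Cartan decomposition of a real reductive Lie algebra, and let $\G$ be the compact connected group of isometries of $Y$ generated by $\mathfrak k$. Let $\fa\subset Y$ be a maximal abelian subspace, $W$ its Weyl group, and $\pi$ the orthogonal projection onto $\fa$. This covers symmetric, Hermitian, and rectangular matrices, with $\fa$ the real diagonal matrices. It also covers Euclidean Jordan algebras \cite{FK}, with $\fa$ the span of a Jordan frame.

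We use the following classical facts; see \cite{He,Le,So}.

{\bf(F1)} Each $\G$-orbit meets $\fa$ in exactly one orbit of the finite reflection group $W$.

{\bf(F2)} There are an orthonormal basis $\{b_i\}$ of $\fa^\perp$, nonzero linear forms $\alpha_i$ on $\fa$, and elements $A_i\in\mathfrak k$ such that $A_ix=\alpha_i(x)b_i$ for all $x\in\fa$.

{\bf(F3)} If $Q\subset\fa$ is closed, convex, and $W$-invariant, then the {\em spectral set} $C:=\G Q$ is closed and convex, and $C\cap\fa=\pi(C)=Q$ (Kostant).

{\bf(F4)} Every $W$-equivariant polynomial mapping $\fa\to\fa$ extends to a $\G$-equivariant polynomial mapping $Y\to Y$. Indeed, it is a sum of terms $f_1\nabla f_2$ with invariant polynomials $f_1,f_2$ (Solomon), and these extend to $Y$ (Chevalley).

For $k=\infty$ the next lemma is contained in Michor's work \cite{Mi}. For scalar functions of symmetric matrices, compare \cite{Si}.

\begin{lemma}[\bf lifting equivariant fields]\label{lift}
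Every $W$-equivariant $C^k$ mapping $\xi\colon\fa\to\fa$ has a unique $\G$-equivariant extension $Y\to Y$, and this extension is of class $C^k$.
\end{lemma}
\noindent{\bf Proof.} Fix a closed ball $B\subset Y$ centered at $0$. We claim that for every $j\ge0$ and every orthogonal representation $Z$ of $\G$ there is a constant $c$ such that
\begin{equation}\label{est}
\|H\|_{C^j(B)}\le c\,\big\|H|_\fa\big\|_{C^j(B\cap\fa)}
\end{equation}
for all equivariant polynomial mappings $H\colon Y\to Z$. For $j=0$ this follows from (F1). Differentiating the equivariance relation and using (F2) gives
\begin{equation}\label{inf}
\alpha_i(x)\nabla H(x)b_i=A_iH(x)\quad\mbox{for all }\;x\in\fa.
\end{equation}
Thus $A_iH$ vanishes on $\ker\alpha_i$. Take $v_i\in\fa$ orthogonal to $\ker\alpha_i$ with $\alpha_i(v_i)=1$. Then
\[
\nabla H(x)b_i=\int_0^1A_i\nabla H\big(x-t\alpha_i(x)v_i\big)v_i\,dt\quad\mbox{for all }\;x\in B\cap\fa,
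\]
and the path of integration stays in $B\cap\fa$. So the $C^{j-1}$ norm of $(\nabla H)|_\fa$ is bounded by a multiple of the $C^j$ norm of $H|_\fa$. Since $\nabla H$ is equivariant with values in ${\rm Hom}(Y,Z)$, induction proves \eqref{est}.

For finite $j\le k$, approximate $\xi$ in $C^j(B\cap\fa)$ by polynomial mappings, average these over $W$, and extend them by (F4). By \eqref{est} the extensions converge in $C^j(B)$ to an equivariant extension of $\xi$. Such an extension is unique by (F1), so it does not depend on $j$ or $B$.\h

\begin{Theorem}[\bf two-sided spectral transfer]\label{transfer}
Let $Q\subset\fa$ be closed, convex, and $W$-invariant, let $C=\G Q$, and let $\yb\in Q$. For $2\le k\le\infty$, the set $C$ has a $C^k$ Euler field at $\yb$ if and only if $Q$ has one. Consequently, if either set is $C^{k+1}$-cone reducible at $\yb$, then the other is $C^k$-cone reducible there.
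\end{Theorem}
\noindent{\bf Proof.} By (F3) we have $N_Q(x)\subset N_C(x)$ for $x\in Q$, with the first cone taken in $\fa$. Hence an Euler field $\xi$ of $C$ yields the Euler field $\pi\circ\xi|_\fa$ of $Q$.

Conversely, let $\xi_0$ be an Euler field of $Q$. After multiplication by a cutoff function, it is defined and tangent to $Q$ on all of $\fa$, and it vanishes near the points of $W\yb$ other than $\yb$. Let $W_{\yb}$ be the stabilizer of $\yb$ and put
\[
\xi_1(x):=\frac1{|W_{\yb}|}\sum_{w\in W}w\,\xi_0(w^{-1}x).
\]
This field is equivariant, is tangent to $Q$ everywhere, and is an Euler field at $\yb$. Let $\xi_2$ be its extension from Lemma~\ref{lift}. The trajectories of $\xi_2$ are images of those of $\xi_1$ under $\G$, so $\xi_2$ is tangent to $C$.

Identity \eqref{inf} for $\xi_2$ reads $\alpha_i(x)\nabla\xi_2(x)b_i=\alpha_i(\xi_1(x))b_i$. If $\alpha_i(\yb)\ne0$, it gives $\nabla\xi_2(\yb)b_i=0$. If $\alpha_i(\yb)=0$, putting $x=\yb+tv_i$ and letting $t\to0$ gives $\nabla\xi_2(\yb)b_i=b_i$. Thus $\nabla\xi_2(\yb)=I-\Pi$, where $\Pi$ is the orthogonal projection onto the span of the $b_i$ with $\alpha_i(\yb)\ne0$. Define
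\[
\xi_3(y):=\sum_{i:\,\alpha_i(\yb)\ne0}\frac{\la b_i,y\ra}{\alpha_i(\yb)}\,A_iy.
\]
Each field $y\mapsto A_iy$ is tangent to $C$, and hence so is $\xi_3$. Moreover, $\xi_3(\yb)=0$ and $\nabla\xi_3(\yb)=\Pi$. Therefore $\xi_2+\xi_3$ is an Euler field of $C$. The last assertion follows from Theorem~\ref{crit}.\h

We now apply the last two theorems. Let $\sigma_j$ be the elementary symmetric polynomials, and for $1\le d\le n$ put
\[
Q_d:=\big\{y\in\R^n\;\big|\;\sigma_1(y)\ge0,\ldots,\sigma_d(y)\ge0\big\}.
\]
This is the hyperbolicity cone of $\sigma_d$. It is convex, has interior points, and $\sigma_d$ vanishes on its boundary \cite{Re}. In a Euclidean Jordan algebra of rank $n$, let $C_d$ be the set of elements whose eigenvalue vector lies in $Q_d$. Then $C_n$ is the symmetric cone of the algebra, and $C_{n-1},\ldots,C_1$ are its {\em derivative relaxations} in the direction of the unit. Other interior directions give isomorphic cones. The cones $Q_d$ are spectrahedral \cite{Br}, but this does not imply reducibility; see Example~\ref{ex}.

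\begin{Theorem}[\bf reducibility of derivative relaxations]\label{deriv}
The cones $Q_d$ and $C_d$ are $C^\infty$-cone reducible at all their points. At a point $\yb=(\bar a,0)\in Q_d$ with $r\le d-2$ nonzero coordinates $\bar a_1,\ldots,\bar a_r$, the cone $Q_d$ has an Euler field of the form
\begin{equation}\label{gamma}
\xi(y)=y-\yb+\gamma\,(0,\ldots,0,y_{r+1}^2,\ldots,y_n^2)+O(\|y-\yb\|^3),\quad\gamma:=\frac1{d-r+1}\sum_{i=1}^r\frac1{\bar a_i}.
\end{equation}
\end{Theorem}
\noindent{\bf Proof.} By Theorem~\ref{transfer} and (F1), it suffices to verify \eqref{ideal} for $f:=\sigma_d$ at each $\yb\in\bd Q_d$. If $\sigma_{d-1}(\yb)\ne0$, then $J_f={\cal O}$, because the partial derivatives of $f$ add up to $(n-d+1)\sigma_{d-1}$. In this case \eqref{ideal} follows from ${\cal E}f-f\in\fm^2$.

Otherwise $\sigma_d(\yb)=\sigma_{d-1}(\yb)=0$, so $0$ is a multiple root of the $(n-d)$th derivative of $\prod_i(t+\yb_i)$. For a real-rooted polynomial, every multiple root of the derivative is a root of the polynomial itself. Hence $\yb$ has $r\le d-2$ nonzero coordinates. After a permutation, write $y=(a,z)\in\R^r\times\R^s$ and $\yb=(\bar a,0)$. Put $m:=d-r$ and $\ve_j:=\sigma_j(z)$, so that $\ve_j=0$ for $j>s$. Then
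\[
f=\sum_{i=0}^r\sigma_{r-i}(a)\,\ve_{m+i}\in\J:=(\ve_m,\ldots,\ve_s)\subset{\cal O}.
\]

Consider the derivations $L_q:=\sum_iz_i^{q+1}\partial/\partial z_i$. The identity $z_i\,\partial\ve_j/\partial z_i=\ve_j-\partial\ve_{j+1}/\partial z_i$ gives
\[
L_0\ve_j=j\ve_j\quad\mbox{and}\quad L_q\ve_j=\Big(\sum_iz_i^q\Big)\ve_j-L_{q-1}\ve_{j+1}\;\mbox{ for }\;q\ge1.
\]
Therefore $L_q\ve_j\equiv(-1)^q(j+q)\ve_{j+q}$ modulo $\fm\J$ whenever $j\ge m$. Put $c_i:=\sigma_{r-i}(\bar a)$, with $c_i:=0$ for $i>r$. Modulo $\fm\J$ we obtain
\begin{equation}\label{congr}
f\equiv\sum_ic_i\ve_{m+i},\quad{\cal E}f\equiv\sum_i(m+i)c_i\ve_{m+i},\quad L_qf\equiv(-1)^q\sum_i(m+i+q)c_i\ve_{m+i+q}.
\end{equation}
Since $c_0\ne0$, the classes of $f,L_1f,\ldots,L_{s-m}f$ arise from those of $\ve_m,\ldots,\ve_s$ by an invertible triangular matrix. By Nakayama's lemma these germs generate $\J$. As ${\cal E}f\in\J$ and $L_qf\in\fm^2J_f$ for $q\ge1$, we arrive at \eqref{ideal}.

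For \eqref{gamma}, note that $\gamma=c_1/((m+1)c_0)$. By \eqref{congr}, the germ ${\cal E}f-mf+\gamma L_1f$ is congruent modulo $\fm\J$ to a linear combination of the $L_qf$ with $q\ge2$. Hence ${\cal E}f+\gamma L_1f=\beta_0f+\sum_{q\ge1}\beta_qL_qf$ with $\beta_q\in{\cal O}$ and $\beta_1\in\fm$. By the proof of Theorem~\ref{alg}, the derivation ${\cal E}+\gamma L_1-\sum_{q\ge1}\beta_qL_q$ is an Euler field, and it has the form \eqref{gamma}.\h

\section{Rigidity of Reducible Cones with Large Automorphism Groups}

For a proper cone $K\subset Y$, let $\Aut K$ be the group of invertible linear mappings that carry $K$ onto itself. It is a closed subgroup of $GL(Y)$, and hence a Lie group. We call $K$ {\em cocompact} if some compact subset of $\inte K$ meets every orbit of $\Aut K$ in $\inte K$. The cone is {\em homogeneous} if there is only one such orbit. It is {\em symmetric} if it is homogeneous and self-dual for some inner product. The symmetric cones are exactly the cones of squares of Euclidean Jordan algebras \cite{FK}, so they are semialgebraic.

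We start with the homogeneous case. By Ishi's theorem \cite{Is}, every homogeneous cone is linearly isomorphic to the cone of positive semidefinite matrices in a space $\Z$ of the following kind. The elements of $\Z$ are the symmetric block matrices whose diagonal blocks are multiples of identity matrices and whose $(j,i)$ blocks, for $i<j$, lie in given subspaces $\V_{ji}$. Each $A\in\V_{ji}$ satisfies $AA^\top=|A|^2I$ for a number $|A|\ge0$. Moreover, for $i<j<l$,
\begin{equation}\label{ishi}
A\in\V_{ji},\;B\in\V_{li},\;D\in\V_{lj}\quad\Longrightarrow\quad DA\in\V_{li}\;\mbox{ and }\;BA^\top\in\V_{lj}.
\end{equation}
Observe that $|DA|=|D|\,|A|$. Put $n_{ji}:=\dim\V_{ji}$. Vinberg's criterion \cite{Vi} says that the cone is symmetric if all the numbers $n_{ji}$ are equal.

\begin{proposition}[\bf reducible homogeneous cones]\label{homog}
A homogeneous cone that is $C^2$-cone reducible at every point is symmetric.
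\end{proposition}
\noindent{\bf Proof.} Realize the cone $K$ in a space $\Z$ as above. For a set $J$ of block indices, let $M_J$ be the corresponding principal submatrix of $M\in\Z$, and let $\Z_J$ be the space of these submatrices. We embed $\Z_J$ into $\Z$ by padding with zeros. Let $\yb\in K$ be block diagonal, with zero blocks on $J$ and identity blocks elsewhere. Then $T_K(\yb)=\{M\in\Z\,|\,M_J\succeq0\}$.

Let $U\in\Z$ vanish outside the rectangular part $R$ with rows in $J$ and columns outside $J$, and its transpose. For $M\in\Z_J$ and $t\ne0$, Schur complements show that
\[
\yb+tU+t^2M\in K\Longleftrightarrow M\succeq RR^\top.
\]
Take $\Phi$ from \eqref{Phi} and put $H:=-\frac12\big(\nabla^2\Phi(\yb)(U,U)\big)_J\in\Z_J$. Then $t^{-2}\Phi(\yb+tU+t^2M)_J\to M-H$ as $t\to0$. Thus $M\succeq RR^\top$ implies $M\succeq H$, while $M\succ H$ implies $M\succeq RR^\top$. We conclude that
\begin{equation}\label{least}
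H\;\mbox{ is the least element of }\;\big\{M\in\Z_J\;\big|\;M\succeq RR^\top\big\},\;\mbox{ and }\;H\;\mbox{ is quadratic in }\;U.
\end{equation}

Fix $i<j<l$. First take $J=\{i\}$, and let $U$ be given by blocks $A\in\V_{ji}$ and $B\in\V_{li}$. By \eqref{least}, the largest eigenvalue of $A^\top A+B^\top B$ is a quadratic form in $(A,B)$. It is unchanged by $A\mapsto-A$, so it equals $|A|^2+|B|^2$. For $|A|=|B|=1$, the orthogonal projections $A^\top A$ and $B^\top B$ therefore fix a common vector $v\ne0$. Then $BA^\top(Av)=Bv\ne0$. So for $A\ne0$ both mappings $B\mapsto BA^\top$ and $D\mapsto DA$ in \eqref{ishi} are injective, which gives
\begin{equation}\label{first}
n_{ji}>0\Longrightarrow n_{li}=n_{lj}.
\end{equation}

Next take $J=\{i,j\}$, and let $U$ be given by blocks $B\in\V_{li}$ and $D\in\V_{lj}$ with $|B|=|D|=1$. For every $\delta>0$ we have
\[
RR^\top=\begin{pmatrix}B^\top B&B^\top D\\D^\top B&D^\top D\end{pmatrix}\preceq\begin{pmatrix}(1+\delta)I&0\\0&(1+\delta^{-1})I\end{pmatrix}.
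\]
By \eqref{least}, both diagonal blocks of $H$ are therefore identity matrices. Let $A\in\V_{ji}$ be its off-diagonal block. The quadratic form of $H-RR^\top\succeq0$ vanishes on the vectors $(0,D^\top v)$, so these vectors lie in its kernel. This says that $A^\top D^\top=B^\top$, that is, $B=DA$. Hence the injective mapping $A\mapsto DA$ is onto $\V_{li}$, which gives
\begin{equation}\label{second}
n_{li}>0\;\mbox{ and }\;n_{lj}>0\Longrightarrow n_{ji}=n_{li}.
\end{equation}

By \eqref{first} and \eqref{second}, if two of $n_{ji},n_{li},n_{lj}$ are positive, then all three are equal. So the graph whose edges are the pairs with $n_{ji}>0$ is a disjoint union of cliques, and $n_{ji}$ is constant on each clique. The cone $K$ is the product of the cones associated with these cliques. Each factor is symmetric by Vinberg's criterion.\h

The cocompact case needs two lemmas. The first is due to Benz\'ecri \cite{Bz}, and we include the short proof.

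\begin{lemma}[\bf limits of linear images]\label{benz}
Let $K$ and $K_\infty$ be proper cones, and let $g_j\in GL(Y)$ satisfy $g_jK\to K_\infty$.

{\bf(i)} If some points $c_j$ stay in a compact subset of $\inte K$ while $g_jc_j$ stay in a compact subset of $\inte K_\infty$, then $\{g_j\}$ is relatively compact in $GL(Y)$. In particular, $\Aut K$ acts properly on $\inte K$.

{\bf(ii)} If $K$ is cocompact, then $K_\infty$ is linearly isomorphic to $K$.
\end{lemma}
\noindent{\bf Proof.} Put $K_j:=g_jK$ and $y_j:=g_jc_j$. The mapping $g_j$ carries $(K-c_j)\cap(c_j-K)$ onto $(K_j-y_j)\cap(y_j-K_j)$. For large $j$ all these convex sets contain a fixed ball around $0$, since compact subsets of $\inte K_\infty$ eventually lie in $K_j$ \cite[Proposition~4.15]{RW}. They are also uniformly bounded, since otherwise $K$ or $K_\infty$ would contain a line. Hence $g_j$ and $g_j^{-1}$ are bounded, which proves (i).

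For (ii), fix $y\in\inte K_\infty$. After composing $g_j$ with automorphisms of $K$, the points $g_j^{-1}y$ stay in a compact subset of $\inte K$ for large $j$. By (i) a subsequence of $g_j$ converges to some $g\in GL(Y)$, and $gK=K_\infty$.\h

\begin{lemma}[\bf inheritance of cocompactness]\label{inherit}
{\bf(i)} If $K$ is cocompact and $\tau\in\Aut K$ satisfies $\tau^2=I$, then $K\cap F$ is cocompact in the subspace $F:=\ker(\tau-I)$.

{\bf(ii)} If $\R_+\times K'$ is cocompact, then so is $K'$.
\end{lemma}
\noindent{\bf Proof.} The subspace $F$ meets $\inte K$, so $K\cap F$ is proper in $F$ with relative interior $F\cap\inte K$. For (i) it suffices to show that any sequence $y_j\in F\cap\inte K$ has a subsequence that automorphisms commuting with $\tau$ move into a compact subset of $\inte K$.

Choose $g_j\in\Aut K$ such that the points $g_jy_j$ stay in a compact subset of $\inte K$. The involutions $\tau_j:=g_j\tau g_j^{-1}$ fix these points. By Lemma~\ref{benz}(i) we may assume that $\tau_j\to\bar\tau\in\Aut K$, and $\bar\tau^2=I$. Discarding finitely many terms, write $\tau_j\bar\tau=\exp(2\eta_j)$ with $\eta_j\to0$ in the Lie algebra of $\Aut K$. Conjugation by $\bar\tau$ inverts $\tau_j\bar\tau$, so $\bar\tau\eta_j\bar\tau=-\eta_j$. It follows that $\tau_j=\exp(\eta_j)\,\bar\tau\exp(-\eta_j)$. Thus every $\tilde g_j:=\exp(-\eta_j)g_j$ conjugates $\tau$ to $\bar\tau$. The automorphisms $\tilde g_1^{-1}\tilde g_j$ commute with $\tau$ and move $y_j$ into a compact subset of $\inte K$, as required.

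For (ii), consider the extreme rays of $\R_+\times K'$ that do not lie in the span of the other extreme rays. They are linearly independent, hence finite in number, and the automorphism group permutes them. One of them is $\R_+\times\{0\}$. Its stabilizer has finite index, so it still acts cocompactly. The stabilizer preserves $\{0\}\times K'$, which is the convex hull of the remaining extreme rays. It therefore acts separately on the two factors, and $K'$ is cocompact.\h

We can now prove the main result of this section.

\begin{Theorem}[\bf characterization of symmetric cones]\label{rigid}
For a proper cone $K$ the following are equivalent:

{\bf(i)} $K$ is cocompact and $C^2$-cone reducible at every point.

{\bf(ii)} $K$ is homogeneous and $C^\infty$-cone reducible at every point.

{\bf(iii)} $K$ is symmetric.
\end{Theorem}
\noindent{\bf Proof.} Theorem~\ref{deriv} with $d=n$ gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is trivial. We prove (i)$\Rightarrow$(iii) by induction on $\dim Y$, the one-dimensional case being obvious.

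{\em Step 1: a quadratic model of $K$.} Let $\ell$ be a linear form that is positive on $K\setminus\{0\}$. Let $\yb$ be a point of maximal norm in the compact base $B:=\{y\in K\,|\,\ell(y)=1\}$. Then
\begin{equation}\label{outer}
2\la\yb,v\ra+\|v\|^2\le0\quad\mbox{whenever }\;\yb+v\in B.
\end{equation}
Put $T:=T_K(\yb)$ and $L:=\lin T\cap\ker\ell$, and let $E$ be the orthogonal complement of $L$ in $\ker\ell$. Then $Y=\R\yb\oplus L\oplus E$ and $T=\R\yb\oplus L\oplus K'$, where $K':=T\cap E$ is proper in $E$. Since $T\cap\ker\ell=T_B(\yb)$, inequality \eqref{outer} shows that $\yb\perp L$.

Take $\Phi$ from \eqref{Phi}, and let $\Phi_E$ be its component in $E$. Define the quadratic mapping $q\colon L\to E$ by $q(x):=-\frac12\nabla^2\Phi_E(\yb)(x,x)$. As $t\downarrow0$ we have
\[
t^{-2}\Phi_E(\yb+tx+t^2w)\to w-q(x)
\]
uniformly on bounded subsets of $L\times E$. Since $K'$ is the closure of its interior, it follows that
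\[
B_t:=\big\{(x,w)\;\big|\;\yb+tx+t^2w\in K\big\}\;\longrightarrow\;B_0:=\big\{(x,w)\;\big|\;w-q(x)\in K'\big\}.
\]
The set $B_0$ is closed and convex, contains $0$, and has interior points. By \eqref{outer}, we have $\|x\|^2\le-2\la\yb,w\ra$ on $B_t$, and hence on $B_0$. So a line through $0$ in $B_0$ has $x=0$ and lies in $K'$, which is impossible. Thus $B_0$ contains no line, and the closed cone $K_\infty\subset\R\times L\times E$ generated by $\{1\}\times B_0$ is proper.

The cone generated by $\{1\}\times B_t$ is a linear image of $K$. These cones converge to $K_\infty$, because convergence of nonempty convex sets is total \cite[Theorem~4.25]{RW}. By Lemma~\ref{benz}(ii), $K$ is linearly isomorphic to $K_\infty$.

{\em Step 2: $K$ is semialgebraic.} The involution $(s,x,w)\mapsto(s,-x,w)$ preserves $K_\infty$, and its fixed points in $K_\infty$ form a copy of $\R_+\times K'$. By Lemma~\ref{inherit}, the cone $K'$ is cocompact. Furthermore, $\Phi$ identifies $K$ near $\yb$ with $T$ near $0$. Hence $T$ is $C^2$-cone reducible at all points near $0$, and by scaling at all its points. By Proposition~\ref{norm}, applied to the inclusion of $E$ into $Y$, the same holds for $K'$. Since $\dim E<\dim Y$, the induction hypothesis shows that $K'$ is symmetric. Thus $K'$ is semialgebraic, and so are $B_0$, $K_\infty$, and $K$.

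{\em Step 3: $K$ is homogeneous.} The group $G:=\Aut K$ is now a semialgebraic set, so it has finitely many connected components. It acts smoothly and properly on $\inte K$. Let $G_c$ be a maximal compact subgroup. For such actions, Abels' global slice theorem \cite{Ab} gives a $G_c$-invariant submanifold $S$ without boundary such that $\inte K$ is equivariantly diffeomorphic to $G\times_{G_c}S$, and diffeomorphic to $(G/G_c)\times S$. The orbit space $(\inte K)/G=S/G_c$ is compact, so $S$ is compact. Since $\inte K$ is contractible, so is $S$. A compact contractible manifold without boundary is a point. Hence $G$ is transitive on $\inte K$, and Proposition~\ref{homog} completes the proof.\h

Two natural weakenings of (i) fail. First, $C^2$ cannot be replaced by $C^1$, since there are cocompact cones over strictly convex $C^1$ bodies other than ellipsoids \cite{Be}. Second, it is not enough that $\Aut K$ be noncompact modulo scalars. The cone of positive semidefinite $3\times3$ Hankel matrices is invariant under $GL_2(\R)$. It is the section of the semidefinite cone by a hyperplane whose normal is a nonsingular matrix, so Proposition~\ref{norm} makes it reducible at all nonzero points. It is not symmetric: its boundary lies on an irreducible cubic, whereas five-dimensional symmetric cones are products of rays and Lorentz cones.

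\section{Applications to Constraint Systems}

We return to \eqref{cs} with $\xb\in\Gamma$ and $\yb:=g(\xb)$. Recall that MSCQ holds at $\xb$ if ${\rm dist}(x;\Gamma)\le\kappa\,{\rm dist}(g(x);C)$ for some $\kappa$ and all $x$ near $\xb$. Given $\xb^*\in N_\Gamma(\xb)$, define the critical cone and the multiplier set by
\[
{\cal K}:=T_\Gamma(\xb)\cap\{\xb^*\}^\perp,\qquad\Lambda:=\big\{\lambda\in N_C(\yb)\;\big|\;\nabla g(\xb)^*\lambda=\xb^*\big\}.
\]
The graphical derivative $DN_\Gamma(\xb,\xb^*)$ is the mapping whose graph is the tangent cone to the graph of $N_\Gamma$ at $(\xb,\xb^*)$. The next result expresses it without a reduction mapping.

\begin{corollary}[\bf graphical derivative via an Euler field]\label{formula}
Under the standing assumption, let $g$ be of class $C^2$, let MSCQ hold at $\xb$, and let $\xi$ be a $C^2$ Euler field of $C$ at $\yb$. Put
\[
{\cal F}_\lambda:=\nabla^2\la\lambda,g\ra(\xb)-\nabla g(\xb)^*\,\nabla^2\la\lambda,\xi\ra(\yb)\,\nabla g(\xb).
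\]
Then $DN_\Gamma(\xb,\xb^*)(u)$ is empty for $u\notin{\cal K}$, while for $u\in{\cal K}$ we have
\begin{equation}\label{gd}
DN_\Gamma(\xb,\xb^*)(u)=\big\{{\cal F}_\lambda u\;\big|\;\lambda\;\mbox{ maximizes }\;\la{\cal F}_\lambda u,u\ra\;\mbox{ over }\;\Lambda\big\}+N_{\cal K}(u).
\end{equation}
\end{corollary}
\noindent{\bf Proof.} For a reduction $\Phi$ as in \eqref{Phi}, the formula of \cite[Corollary~5.4]{GM} is \eqref{gd} with $-\nabla^2\la\lambda,\xi\ra(\yb)$ replaced by $\nabla^2\la\lambda,\Phi\ra(\yb)$. Theorem~\ref{crit} provides such a reduction satisfying \eqref{hess}.\h

The same substitution applies to the parametric formulas of \cite{GM}. For $C=Q_d$ and $\yb$ as in \eqref{gamma}, the curvature term is explicit:
\[
-\nabla^2\la\lambda,\xi\ra(\yb)(v,v)=-2\gamma\sum_{i>r}\lambda_iv_i^2.
\]

Theorem~\ref{crit} can also be applied to $\Gamma$ itself. It then tells us when a degenerate system can be replaced by a nondegenerate one with the same feasible set.

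\begin{corollary}[\bf removable degeneracy]
Let $C$ be closed and convex, let $g$ be of class $C^\infty$, and let MSCQ hold at $\xb$. Then $\Gamma$ is $C^\infty$-cone reducible at $\xb$ if and only if there is a $C^\infty$ field $\xi$ with $\xi(\xb)=0$, $\nabla\xi(\xb)=I$, and
\[
\nabla g(x)\xi(x)\in\lin T_C\big(g(x)\big)\quad\mbox{for all }\;x\in\Gamma\;\mbox{ near }\;\xb.
\]
\end{corollary}
\noindent{\bf Proof.} MSCQ persists at feasible points $x$ near $\xb$. At such points $\Gamma$ is normally regular and $N_\Gamma(x)=\nabla g(x)^*N_C(g(x))$; see \cite[Section~2]{GM}. The displayed condition therefore says that $\xi$ is tangent to $\Gamma$, and Theorem~\ref{crit} applies.\h

The final example shows that the failure of reducibility is visible in the graphical derivative itself.

\begin{example}[\bf a homogeneous cone with nonlinear curvature]\label{ex}
{\rm Consider the five-dimensional Vinberg cone
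\[
C:=\left\{(a,b,c,x,y)\;\middle|\;\begin{pmatrix}a&0&x\\0&b&y\\x&y&c\end{pmatrix}\succeq0\right\}
\]
at $\yb=(0,0,1,0,0)$. Take the normal $\lambda=(-\mu_1,-\mu_2,0,0,0)$ with $\mu_1,\mu_2>0$. Near $\yb$ the cone is described by the system ${\rm diag}(a,b)-c^{-1}(x,y)^\top(x,y)\succeq0$, which satisfies Robinson's condition. The multipliers of this system are the matrices $-\big(\begin{smallmatrix}\mu_1&\nu\\\nu&\mu_2\end{smallmatrix}\big)$ with $\nu^2\le\mu_1\mu_2$. Applying \cite[Corollary~5.4]{GM} to it in the direction $u=(0,0,0,1,1)$ shows that $DN_C(\yb,\lambda)(u)$ is nonempty and that
\[
\la w,u\ra=\max_\nu\,2(\mu_1+2\nu+\mu_2)=2\big(\sqrt{\mu_1}+\sqrt{\mu_2}\big)^2\quad\mbox{for all }\;w\in DN_C(\yb,\lambda)(u).
\]
This is not linear in $\lambda$. So even for $g$ equal to the identity, no formula of type \eqref{gd} with ${\cal F}_\lambda$ linear in $\lambda$ holds for $C$. The derivative is accessible here only because \cite{GM} allows a degenerate representation with many multipliers.}
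\end{example}

\section{Concluding Remarks}

Cone reducibility of a normally regular set is a self-similarity property, and in the $C^\infty$ case it is a linear one. This brings all derivative relaxations of symmetric cones within the existing second-order theory. Among homogeneous cones, and more generally among cocompact ones, reducibility at all points holds only for the symmetric cones. For the other homogeneous cones one has to work with degenerate representations, as \cite{GM} permits.

Three questions are not settled here. First, our proof of the spectral transfer spends one derivative when the smoothness is finite, so it does not give an equivalence for $C^2$-cone reducibility itself. Second, Theorem~\ref{alg} characterizes only $C^\infty$-cone reducibility, and we have no algebraic test for the $C^2$ property. Third, we do not know whether cocompactness in Theorem~\ref{rigid} can be weakened to noncompactness of $\Aut K$ modulo scalars when $K$ is indecomposable and both $K$ and its dual are reducible at every point.

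\end{document}
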